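# Reversible Matching for Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched samples are often analyzed as if they were randomized experiments. For optimal matching between groups of comparable size, this has been justified only asymptotically and with at most three continuous covariates. We construct a one-to-one matching with a finite-sample justification: Reversible Matching. It uses no outcomes, fits no model, and exactly balances $K$ chosen covariate functions. If the propensity score is logistic in these functions, the matched sample is exactly a rerandomized experiment, and for $K=o(n/\log n)$ it is asymptotically as large as any unbiased matched sample can be. In general, the difference in means estimates the average effect in the matched sample with an error of order $n^{-1/2}$ plus the product of two approximation errors. This bound has no term for estimating $K$ coefficients, puts no condition on the arrangement of the covariates, and allows $K$ up to a small multiple of $n/\log n$. No estimator can improve the product term. As a consequence, the ordinary paired $t$-interval is valid in every dimension $d$ whenever the Hölder exponents of the propensity score and the mean outcomes sum to more than $d/2$.

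## 1 Introduction

Matching tries to recover a randomized experiment from an observational study. Exact matching succeeds, but it is unavailable with continuous covariates. Inexact matches leave a bias that grows with the dimension (Abadie and Imbens, 2006) and persists where controls are scarce (Sävje, 2022). The matches also depend on who was treated, so permuting treatments within pairs does not reproduce the assignment mechanism (Pashley et al., 2021; Pimentel and Huang, 2024). Guo and Rothenhäusler (2023) show that paired tests can fail after optimal matching, with numerical evidence of failure at four covariates even when controls are plentiful. Jin (2026) obtains valid unadjusted inference with up to three covariates.

Another approach constrains the matched groups to agree on chosen covariate functions (Zubizarreta, 2012). Dunipace (2021) places this mixed integer program (MIP) in a family of transport problems with balance constraints. That paper seeks weights that converge to the inverse propensity score, are efficient, and are doubly robust without an outcome regression. Existing guarantees of this kind are asymptotic, with a fixed or slowly growing number of constraints (Zhao and Percival, 2017; Wang and Zubizarreta, 2023). They do not say whether a balanced sample is an experiment, or how many functions can be balanced before the balancing itself creates bias.

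We answer both questions by changing how the balanced sample is selected. Reversible Matching (RM) is a randomized rule that would have been equally likely to choose the same sample had its treated and control units exchanged roles. Under a logistic propensity model, this makes the sample an exact experiment. Without any model, for bounded outcomes and under overlap, the difference in means has error

$$O_p\Big(n^{-1/2}+\text{(error of the log odds)}\times\text{(error of the mean outcome)}\Big).$$

Both errors are root-mean-square distances to the span of the balanced functions, so neither contains estimation error. The number of constraints affects only the number of units left out, which we bound by an entropy argument.

Section 2 gives the setting. Section 3 presents RM and its properties, Section 4 relates it to earlier methods, and Section 5 concludes. All proofs are in Appendix A.

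## 2 Setup

### 2.1 The potential outcomes framework

There are $n$ units with covariates $x_i$, binary treatments $Z_i$, and integrable potential outcomes $Y_i(0),Y_i(1)$. We condition on the covariates throughout, so they are arbitrary fixed points. Write

$$S_i=2Z_i-1,\qquad e_i=P(Z_i=1),\qquad \eta_i=\log\{e_i/(1-e_i)\},$$

$$\mu_{zi}=E\,Y_i(z),\qquad \mu_i=(\mu_{0i}+\mu_{1i})/2,\qquad \tau_i=\mu_{1i}-\mu_{0i},\qquad \varepsilon_i=Y_i-\mu_{Z_i i}.$$

The symbols $\eta,\mu,\mu_0,\mu_1,\varepsilon$ denote the corresponding vectors in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Causal estimands

A matched sample is a set $F$ of $m$ treated and $m$ control units, chosen without outcomes. Our estimator and main estimand are

$$\hat\tau=\frac1m\sum_{i\in F}S_iY_i,\qquad \tau_F=\frac1{2m}\sum_{i\in F}\tau_i,$$

both set to zero if $m=0$. Thus $\tau_F$ is the average effect in the matched sample. If the effect is constant, $\tau_F$ is that constant. Define the imbalance of a vector $y$ by $L(y)=\sum_{i\in F}S_iy_i$. Since $\mu_{Z_ii}=\mu_i+S_i\tau_i/2$,

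$$m(\hat\tau-\tau_F)=L(\mu)+L(\varepsilon).\tag{1}$$

Section 3.5 treats the average effect over all units, $\tau_{\rm ATE}=n^{-1}\sum_i\tau_i$.

### 2.3 Identifying assumptions

**Assumption 1.** There is no interference, and $Y_i=Y_i(Z_i)$.

**Assumption 2.** Given the covariates, the units are independent, $Z_i$ is independent of $(Y_i(0),Y_i(1))$, and $0<e_i<1$.

These hold under independent sampling with strongly ignorable assignment. We maintain them throughout.

## 3 Reversible Matching

### 3.1 General properties of balanced samples

Let $B_i\in\{0,\dots,M\}^K$ hold the functions of $x_i$ to be balanced. Let $V=\{(\theta^\top B_i)_{i\le n}:\theta\in\mathbb R^K\}$, and suppose $V$ contains the constant vectors. Define

$$\rho(y)=\min_{v\in V}\|y-v\|,\qquad H=\log\#\Big\{\sum_i z_iB_i:z\in\{0,1\}^n\Big\}\le K\log(nM+1).$$

The logistic propensity model is correct when $\rho(\eta)=0$. The linear outcome model is correct when $\rho(\mu)=0$.

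Integer values cost little. A function with values in $[0,1]$ can be multiplied by $M$ and rounded down. A combination $y$ of the unrounded functions with coefficients $\theta$ then has $\rho(y)\le\sqrt n\,\|\theta\|_1/M$. Taking $M$ to be a power of $n$ gives $H=O(K\log n)$.

The balanced assignments of a set $f$ of units are

$$\mathcal B(f)=\Big\{z\in\{0,1\}^f:\sum_{i\in f}(2z_i-1)B_i=0\Big\}.$$

We call $f$ balanced if $Z_f\in\mathcal B(f)$. A balanced set has equally many treated and control units.

We can also partition the units into fixed *blocks* $G_1,\dots,G_J$ and require balance in each. This is the special case in which every function is multiplied by every block indicator. The quantities $V$, $\rho$ and $H$ then refer to the enlarged list.

### 3.2 Problem formulation

RM draws a second assignment with the same covariate totals as the observed one and keeps the units on which the two disagree. It then repeats this on the remaining units.

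> **Algorithm 1 (Reversible Matching).** Fix $R\ge1$ with $2^R\ge n$, and set $A_1=\{1,\dots,n\}$. For $r=1,\dots,R$:
>
> 1. Draw $Z'$ uniformly from $\Phi_r=\{z\in\{0,1\}^{A_r}:\sum_{i\in A_r}z_iB_i=\sum_{i\in A_r}Z_iB_i\}$.
> 2. Set $F_r=\{i\in A_r:Z_i'\ne Z_i\}$ and $A_{r+1}=A_r\setminus F_r$.
>
> Return $F=F_1\cup\dots\cup F_R$.

The treated and control units of $F$ can then be paired within blocks by any rule that ignores outcomes, such as optimal transport. The pairing does not change $\hat\tau$.

**Theorem 1.** *Every $F_r$ is balanced. Given $F_1,\dots,F_R$, the treatments of the unmatched units, and the potential outcomes, the vectors $Z_{F_1},\dots,Z_{F_R}$ are independent, with*

$$P(Z_{F_r}=z\mid\cdot\,)\propto\exp\Big(\sum_{i\in F_r}\eta_iz_i\Big),\qquad z\in\mathcal B(F_r).$$

*If $\eta\in V$, these laws are uniform. For any $\eta$, a level-$\alpha$ randomization test of the hypothesis of no effect on any unit, computed from the uniform laws, has level at most $\alpha+\rho(\eta)/4$.*

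Under the logistic model, the matched sample is therefore a stratified rerandomized experiment (Morgan and Rubin, 2012), whatever the unknown coefficients are. The next theorem controls the imbalance of every function, including those we did not balance, and assumes no model.

**Theorem 2.** *For every fixed $y\in\mathbb R^n$ and every $\lambda\in\mathbb R$,*

$$E\,e^{\lambda L(y)}\le\exp\Big\{\tfrac12|\lambda|\,\rho(y)\rho(\eta)+\tfrac12\lambda^2\rho(y)^2\Big\}.$$

*In particular, $|E\,L(y)|\le\frac12\rho(y)\rho(\eta)$, and for all $x>0$,*

$$P\big[\,|L(y)|>\rho(y)\{\tfrac12\rho(\eta)+x\}\big]\le2e^{-x^2/2}.$$

The bound does not involve $K$, leverages, or the conditioning of a Gram matrix. An empty sample would also satisfy it, so we must show that RM keeps enough units.

### 3.3 Convergence

Let $w_i=P(i\in F\mid Z)$, and define

$$w_i^\star=\min(1,e^{-S_i\eta_i}),\qquad m^\star=\sum_i\min(e_i,1-e_i),\qquad \Lambda=H+\tfrac18\rho(\eta)^2+1.$$

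The $w_i^\star$ are the matching weights of Li and Greene (2013), computed from the true propensity scores.

**Theorem 3.**

*(a) If $\kappa\le e_i\le1-\kappa$ for all $i$ and $H\le\kappa n/2$, then $P(m\le c_\kappa n)\le e^{-\kappa n/4}$, where $c_\kappa>0$ depends only on $\kappa$.*

*(b) For every $\gamma>0$,*
$$E\,\#\{i\notin F:S_i\eta_i\le-\gamma\}\le 2\Lambda/\gamma+\rho(\eta)^2/\gamma^2.$$

*(c) $E\sum_i|w_i-w_i^\star|\le16\,n^{2/3}\Lambda^{1/3}$. Hence $|E\,m-m^\star|\le8\,n^{2/3}\Lambda^{1/3}$.*

*(d) $E\log\{2^{|F_1|}/|\mathcal B(F_1)|\}\le2\Lambda$.*

Part (a) needs no propensity model and allows $K$ up to a small multiple of $n/\log n$. Part (b) says that, under the logistic model with propensity scores bounded below one half by a fixed margin, RM loses only $O(K\log n)$ treated units on average. Part (c) gives $m^\star+o(n)$ pairs on average whenever $\Lambda=o(n)$, and Proposition 1 will show that $m^\star$ is the maximum. Part (d) shows that the experiment of Theorem 1 then has exponentially many possible assignments under overlap.

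### 3.4 Statistical inference

We begin with a doubly robust statement that holds at every sample size.

**Corollary 1.** *If the potential outcomes lie in $[0,1]$, then with probability at least $1-\alpha$,*

$$m\,|\hat\tau-\tau_F|\le\tfrac12\rho(\mu)\rho(\eta)+\sqrt{n\log(2/\alpha)}.$$

So the interval $\hat\tau\pm\sqrt{n\log(2/\alpha)}/m$ is valid if either model is correct. Under the conditions of Theorem 3(a), its length is $O_p(n^{-1/2})$. Normal approximations need some further regularity.

**Assumption 3.** There are positive constants $\kappa,c,C$, not depending on $n$, such that for all $i$ and $z$,
$$\kappa\le e_i\le1-\kappa,\qquad |\mu_{zi}|\le C,\qquad \operatorname{Var}Y_i(z)\ge c,\qquad E|Y_i(z)-\mu_{zi}|^4\le C.$$

Let $m_j=|F\cap G_j|/2$, and let $\delta_1,\dots,\delta_m$ be the treated-minus-control outcome differences in the pairs. The block and paired variance estimates are

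$$\hat v=\sum_j\Big(\sum_{i\in F\cap G_j}S_iY_i-m_j\hat\tau\Big)^2,\qquad \hat u=\sum_k(\delta_k-\hat\tau)^2.$$

**Theorem 4.** *Suppose Assumption 3 holds, $H\le\kappa n/2$, and $\rho(\mu)\rho(\eta)=o(\sqrt n)$.*

*(a) If $\max_j|G_j|=o(n)$, there are constants $v_n\asymp n$ such that*
$$m(\hat\tau-\tau_F)/\sqrt{v_n}\ \rightsquigarrow\ N(0,1)\qquad\text{and}\qquad\hat v\ge v_n+o_p(n).$$
*If $\tau_i$ is constant, then $\hat v=v_n+o_p(n)$.*

*(b) If $\rho(\mu)=o(\sqrt n)$, the paired interval $\hat\tau\pm z_{1-\alpha/2}\sqrt{\hat u}/m$ has asymptotic coverage at least $1-\alpha$ for $\tau_F$.*

Part (a) applies when one model is correct and the other is arbitrarily wrong. With a slowly growing number of blocks, it covers any $K=o(n/\log n)$.

We next remove the need to choose the balancing functions. Let $x_1,\dots,x_n$ be any points of $[0,1]^d$, and fix an integer $p\ge1$. Put $N=\lceil\log^2n\rceil$ and $q=\lceil(n/N)^{1/d}\rceil$. Divide $[0,1]^d$ into cubes of side $1/q$, and divide the units in each cube into as few blocks of size at most $N$ as possible. *Local RM* balances, within each block, the monomials of degree less than $p$, rounded with $M=n^p$.

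**Corollary 2.** *Suppose Assumption 3 holds. Suppose $\mu_0,\mu_1$ are the values of functions with bounded $s$-Hölder norms, and $\eta$ is the vector of values of a function with bounded $t$-Hölder norm, where $0<s,t\le p$. Then local RM runs in polynomial time, has $E\,m=m^\star+o(n)$, and pairs units at distance at most $\sqrt d/q$. Moreover,*

$$\hat\tau-\tau_F=O_p\Big\{n^{-1/2}+\big(\log^2n/n\big)^{(s+t)/d}\Big\}.$$

*If $s+t>d/2$, the paired interval has asymptotic coverage at least $1-\alpha$. Its coverage tends to $1-\alpha$ when the effect is constant.*

One design serves all $s,t\le p$. The covariates need not have a density, and propensity scores may exceed one half.

### 3.5 Weights for the average treatment effect

Averaging RM gives weights for the whole sample. Put $\ell=3/\kappa$. Keep every control, keep each treated unit independently with probability $1/\ell$, and run RM on the kept units. Let $W_i^1=\ell\,P(i\in F\mid Z)$. Define $W_i^0$ in the same way with the two groups exchanged, and set $W_i=W_i^1+W_i^0$. The inverse propensity weights are $W_i^\star=Z_i/e_i+(1-Z_i)/(1-e_i)$.

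**Theorem 5.** *Under Assumption 3, the weights are nonnegative, $\sum_iS_iW_iB_i=0$, and $E\sum_i|W_i-W_i^\star|\le C'n^{2/3}\Lambda^{1/3}$. Further,*

$$\frac1n\sum_iS_iW_iY_i-\tau_{\rm ATE}=\frac1n\sum_iS_iW_i^\star\varepsilon_i+\mathcal R,$$

$$E|\mathcal R|\le\frac{C'}n\Big[n^{1/3}\Lambda^{1/6}+\{\rho(\mu_0)+\rho(\mu_1)\}\{1+\rho(\eta)\}+\Lambda\Big],$$

*where $C'$ depends only on the constants in Assumption 3.*

When the units are sampled independently from one population and the bracket is $o_p(\sqrt n)$, this is the efficient expansion of Hahn (1998). The last term requires $H=o(\sqrt n)$, which is much stronger than the condition for $\tau_F$. The next section shows that this difference is unavoidable for arbitrary covariates.

### 3.6 Optimality

**Proposition 1.**

*(a) Any matching rule with $E\,L(y)=0$ for all $y$ has $E\,m\le m^\star$.*

*(b) Let $0<a\le1$ and $0<b\le1/2$. For every estimator $\check\tau$, there is a model satisfying Assumption 3 with absolute constants, with a constant effect $\tau$, $|\eta_i|\le a$ and $|\mu_i|\le b$, in which*
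$$P\{|\check\tau-\tau|\ge2b\tanh(a/2)\}\ge1/2.$$

*(c) If the covariates form a regular grid, every estimator has error at least $c'n^{-(s+t)/d}$, with probability at least $1/2$, in some constant-effect model of Corollary 2. Here $c'>0$ does not depend on $n$.*

*(d) For $2\le K\le n$, there are $K$ balancing functions with $H\le K+\log(n+1)$ and the following property. Every estimator of $\tau_{\rm ATE}$ has error at least $0.46(K-1)/n$, with probability at least $1/2$, in some model satisfying Assumption 3 with $\eta,\mu_0,\mu_1\in V$.*

In the setting of (b), let $a\to0$ and $H=o(n)$. Theorem 3(c) and $m\le n/2$ give $m/n\to1/2$ in probability. Theorem 2 then bounds the error of RM by $\{1+o_p(1)\}ab+O_p(n^{-1/2})$, while the lower bound is $\{1+o(1)\}ab$. So the product term is optimal there, including its constant. Part (c) shows that the threshold $d/2$ in Corollary 2 cannot be lowered.

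### 3.7 Practical considerations

**Sampling.** Step 1 can be carried out exactly by dynamic programming. For each initial segment of the active units, count the subsets with each possible total, and then sample backward. A block of size $n_j$ with $K_0$ functions has at most $(n_jM+1)^{K_0}$ totals. The cost is therefore polynomial when $K_0$ is fixed and $M$ is a power of $n$, although the exponent can be large. We do not claim a polynomial-time sampler for a growing number of functions per block.

**Repeated runs.** The results concern one run of Algorithm 1, or an average over runs. Choosing the most attractive of several runs can destroy reversibility.

## 4 Connections to Existing Methods

**Optimal matching and MIP matching.** Dunipace (2021) describes these methods as integer transport plans between units. RM meets the same kind of constraint but does not minimize the cost. Under the logistic model, it instead couples the assignment mechanism with itself.

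Minimizing the cost can create bias even in a randomized trial. Put half the units at the origin and each of the others at distance one on its own coordinate axis. Take $e_i=1/5$ and balance only the group sizes. With high probability, optimal matching uses only controls at the origin, although about half the treated units lie elsewhere.

**Cardinality matching.** Zubizarreta et al. (2014) select the largest balanced sample and pair it afterward. Branson (2021) considers analyzing such samples as constrained randomized experiments and tests that hypothesis. Theorems 1 and 3 give a nearly largest unbiased sample for which this description follows from the logistic model.

**Conditional tests.** The closest earlier idea is due to Rosenbaum (1984), who showed that a logistic assignment is uniform on $\Phi_1$ given its sufficient statistic and derived exact tests. Barber and Janson (2022) develop approximate versions. Basse et al. (2019) study randomized conditioning, and Arkhangelsky and Imbens (2022) use sufficient statistics for doubly robust identification in panels. Our contributions are the iterated design, the product bound under misspecification, and the size bounds for arbitrary covariates.

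**Unbiasing a coin.** Keeping disagreements is the device of von Neumann (1951), and reusing agreements is part of its iteration by Peres (1992). Here each coin has its own unknown bias and is tossed once. The second toss is simulated from the covariate totals, and Lemma 1 below bounds the cost of that substitution.

**Higher-order estimators.** The threshold $s+t=d/2$ comes from Robins et al. (2008, 2009), and Proposition 1(b)–(d) uses their idea of random sign perturbations. For related functionals, the threshold is attained by higher-order corrections or repeated sample splitting, under conditions on the covariate distribution (Robins et al., 2008; Newey and Robins, 2018; McClean et al., 2024). Corollary 2 attains it with an unadjusted difference of matched means.

## 5 Summary and Remarks

We have constructed a matching that is exactly a randomized experiment under a logistic propensity model and is doubly robust in finite samples. Its size and its product error term are asymptotically optimal in the senses of Proposition 1.

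Several questions remain. First, practical use with many functions needs a faster sampler. Second, when effects vary and $K$ exceeds $\sqrt n$, our root-$n$ statements concern $\tau_F$, whereas Jin (2026) treats the population effect on the treated. Proposition 1(d) shows that covering every unit requires conditions on the covariates, and we do not know which conditions let a reversible design match every treated unit. Third, our results are theoretical, and we have not studied RM numerically.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Arkhangelsky, D. and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. *Econometrics Journal* 25.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics* 50.

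Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. *Biometrika* 106.

Branson, Z. (2021). Randomization tests to assess covariate balance when designing and analyzing matched datasets. *Observational Studies* 7.

Dunipace, E. A. (2021). Optimal transport weights for causal inference. arXiv:2109.01991.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Li, L. and Greene, T. (2013). A weighting analogue to pair matching in propensity score analysis. *International Journal of Biostatistics* 9.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

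Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics* 40.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pashley, N. E., Basse, G. W. and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. *Journal of Causal Inference* 9.

Peres, Y. (1992). Iterating von Neumann's procedure for extracting random bits. *Annals of Statistics* 20.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *Journal of the Royal Statistical Society B* 86.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

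Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association* 79.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109.

von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12.

Wang, Y. and Zubizarreta, J. R. (2023). Large sample properties of matching for balance. *Statistica Sinica* 33.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference* 5.

Zubizarreta, J. R. (2012). Using mixed integer programming for matching in an observational study of kidney failure after surgery. *Journal of the American Statistical Association* 107.

Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. *Annals of Applied Statistics* 8.

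## A Proofs

Let $\eta^0$ be the orthogonal projection of $\eta$ onto $V$, and put $\Delta=\eta-\eta^0$, so $\|\Delta\|=\rho(\eta)$. Let $P_0$ and $E_0$ refer to the model with log odds $\eta^0$ and the same law of potential outcomes. The algorithm does not use $\eta$, so $dP/dP_0$ depends only on $Z$. The function $\psi(u)=\log(1+e^u)$ has $0\le\psi''\le1/4$, and therefore

$$\mathrm{KL}(P\|P_0)=\sum_i\{\psi(\eta_i^0)-\psi(\eta_i)+\psi'(\eta_i)\Delta_i\}\le\rho(\eta)^2/8.\tag{2}$$

The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 1

Reversing $Z_{A_r}$ on a subset $f$ gives an element of $\Phi_r$ exactly when $f$ is balanced. This proves the first claim.

Let $N(A,T)$ count the $z\in\{0,1\}^A$ with $\sum_{i\in A}z_iB_i=T$. Fix disjoint sets $f_1,\dots,f_R$ with union $f$; they determine the sets $A_r$. Given $Z=z$, the probability of selecting these sets is zero unless $z_{f_r}\in\mathcal B(f_r)$ for every $r$. In that case it equals

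$$\prod_{r=1}^R\frac1{N(A_r,T_r)},\qquad T_r=\sum_{i\in A_r}z_iB_i=\sum_{i\notin f}z_iB_i+\frac12\sum_{k\ge r}\sum_{i\in f_k}B_i.\tag{3}$$

This value does not depend on $z_f$. Multiplying by $P(Z=z)\propto\exp(\sum_i\eta_iz_i)$ gives the stated conditional law. Conditioning on the potential outcomes changes nothing, since they are independent of $Z$ and of the algorithm's randomness.

If $\eta\in V$, then $\sum_{i\in f_r}\eta_iz_i=\frac12\sum_{i\in f_r}\eta_i$ on $\mathcal B(f_r)$, so the laws are uniform. The test therefore has level $\alpha$ under $P_0$. By (2) and Pinsker's inequality, $P$ and $P_0$ differ by at most $\rho(\eta)/4$ in total variation. ∎

### A.2 Proof of Theorem 2

Since $L$ vanishes on $V$, we may assume $y\perp V$, so that $\|y\|=\rho(y)$. Let $\tilde Z$ be $Z$ reversed on $F$. Then $L(y)=y^\top(Z-\tilde Z)$.

Reversal preserves each $\mathcal B(F_r)$. By Theorem 1, $\tilde Z$ and $Z$ therefore have the same law under $P_0$. In particular, the coordinates of $\tilde Z$ are independent under $P_0$. With $e^0=E_0Z$, the Cauchy–Schwarz inequality and Hoeffding's lemma give

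$$E_0e^{\lambda L(y)}\le\Big(E_0e^{2\lambda y^\top(Z-e^0)}\;E_0e^{-2\lambda y^\top(\tilde Z-e^0)}\Big)^{1/2}\le e^{\lambda^2\|y\|^2/2}.\tag{4}$$

This proves the bound if $\Delta=0$, and it is trivial if $\lambda y=0$. Otherwise, for $h>0$,

$$\log E_0\Big(\frac{dP}{dP_0}\Big)^{1+h}=\sum_i\Big\{\psi\big(\eta^0_i+(1+h)\Delta_i\big)-(1+h)\psi(\eta_i)+h\psi(\eta^0_i)\Big\}\le\frac{h(1+h)}8\|\Delta\|^2,$$

because $\psi(u)-u^2/8$ is concave. Hölder's inequality with exponents $1+h$ and $1+1/h$, together with (4), gives

$$\log E\,e^{\lambda L(y)}\le\frac h8\|\Delta\|^2+\frac12\Big(1+\frac1h\Big)\lambda^2\|y\|^2.$$

Take $h=2|\lambda|\|y\|/\|\Delta\|$. The mean bound follows from Jensen's inequality as $\lambda\to0$, and the tail bound follows from Markov's inequality. ∎

Integrating the tail bound gives, for an absolute constant $C$,

$$\{E\,L(y)^4\}^{1/4}\le C\rho(y)\{1+\rho(\eta)\}.\tag{5}$$

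### A.3 Proof of Theorem 3

Call a level set of $z\mapsto\sum_{i\in A_r}z_iB_i$ a *fiber*. There are at most $e^H$ fibers in every round. Let $Q_r$ be the product Bernoulli law on $\{0,1\}^{A_r}$ with log odds $2^{r-1}\eta_i^0$. Since $\eta^0\in V$, it is constant on each fiber.

Let $\mathcal H_r$ record $F_1,\dots,F_{r-1}$ and the treatments on these sets. Let $\nu_r$ be the conditional law of $Z_{A_r}$ given $\mathcal H_r$. Define

$$D_r=E\,\mathrm{KL}(\nu_r\|Q_r),\qquad I_r=E\{-\log Q_r(\Phi_r)\}.$$

We first need the following lemma.

**Lemma 1.** *For $r\le R$, $I_r\le D_r+H$ and $D_{r+1}\le D_r+I_r$. Consequently $D_r+H\le2^{r-1}(\Lambda-1)$ for $r\le R+1$.*

*Proof.* Condition on $\mathcal H_r$ and sum over fibers:

$$\sum_\Phi\nu_r(\Phi)\log\frac1{Q_r(\Phi)}=\sum_\Phi\nu_r(\Phi)\log\frac1{\nu_r(\Phi)}+\sum_\Phi\nu_r(\Phi)\log\frac{\nu_r(\Phi)}{Q_r(\Phi)}.$$

The first sum on the right is at most $H$. The second is at most $\mathrm{KL}(\nu_r\|Q_r)$ by data processing. Thus $I_r\le D_r+H$.

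The uniform law on a fiber $\Phi$ is $Q_r(\cdot\mid\Phi)$. Hence $(Z_{A_r},Z')$ has conditional mass function $\nu_r(z)Q_r(z')/Q_r(\Phi)$ when $z,z'$ lie in the same fiber $\Phi$, and zero otherwise. Its expected divergence from $Q_r\otimes Q_r$ is $D_r+I_r$.

The pair $(Z_{A_r},Z')$ is in bijection with $(F_r,Z_{F_r},Z_{A_{r+1}})$. Conditioning two independent tosses of a coin to agree doubles its log odds. So, under $Q_r\otimes Q_r$, the law of $Z_{A_{r+1}}$ given $(F_r,Z_{F_r})$ is $Q_{r+1}$. The chain rule gives $D_{r+1}\le D_r+I_r$.

It follows that $D_{r+1}+H\le2(D_r+H)$. Finally, $D_1+H\le\Lambda-1$ by (2). ∎

**Part (a).** Choose $\beta\in(0,1/2)$ with $-\beta\log\beta-(1-\beta)\log(1-\beta)=\kappa/4$. A Hamming ball of radius $\beta n$ has at most $e^{\kappa n/4}$ points. Every assignment has probability at most $e^{-\kappa n}$. Writing $\Phi(z)$ for the fiber of $z$ in the first round,

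$$P(|F_1|\le\beta n)\le\sum_ze^{-\kappa n}\frac{e^{\kappa n/4}}{|\Phi(z)|}=e^{H-3\kappa n/4}\le e^{-\kappa n/4}.$$

Take $c_\kappa=\beta/2$.

**Part (b).** The entropy of $\nu_{R+1}$ is at most $n\log2$. Also,

$$-\log Q_{R+1}(Z_{A_{R+1}})=\sum_{i\notin F}\psi(-2^RS_i\eta_i^0)\ge2^R\sum_{i\notin F}(-S_i\eta^0_i)_+.$$

By Lemma 1 and $2^R\ge n$,

$$E\sum_{i\notin F}(-S_i\eta_i^0)_+\le2^{-R}(D_{R+1}+n\log2)\le\Lambda.$$

If $S_i\eta_i\le-\gamma$, then $\gamma\le(-S_i\eta_i^0)_++|\Delta_i|$. Since $|\Delta_i|\le\gamma/2+\Delta_i^2/(2\gamma)$, this implies

$$1\le2(-S_i\eta_i^0)_+/\gamma+\Delta_i^2/\gamma^2.$$

Sum over such unmatched units and take expectations.

**Part (c).** We may assume $\Lambda\le n$, since the claim is otherwise trivial. For $i\in A_r$, let $\pi_{ri}$ be the fraction of $\Phi_r$ that agrees with $Z$ at $i$. Put

$$o_i=e^{-S_i\eta_i^0},\qquad p_{ri}=\big(1+o_i^{2^{r-1}}\big)^{-1},\qquad w_i^0=\min(1,o_i).$$

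Thus $p_{ri}$ is the $Q_r$-probability of agreement at $i$.

The uniform law on $\Phi_r$ has divergence $-\log Q_r(\Phi_r)$ from $Q_r$. Since $Q_r$ is a product law, this is at least the sum of the marginal divergences. By Pinsker's inequality, it is at least $2\sum_{i\in A_r}(\pi_{ri}-p_{ri})^2$. Lemma 1 then gives

$$E\sum_{i\in A_r}|\pi_{ri}-p_{ri}|\le\sqrt{nI_r/2}\le2^{r/2-1}\sqrt{n\Lambda}.\tag{6}$$

Now $P(i\in A_{r+1}\mid Z)=E(1_{i\in A_r}\pi_{ri}\mid Z)$, and $p_{ri}$ is a function of $Z$. By induction, for $0\le k\le R$,

$$1-w_i\le P(i\in A_{k+1}\mid Z)\le\prod_{r\le k}p_{ri}+\sum_{r\le k}E\big(1_{i\in A_r}|\pi_{ri}-p_{ri}|\,\big|\,Z\big).$$

The product equals $1/\sum_{0\le j<2^k}o_i^j$. If $o_i\ge1$, it is at most $2^{-k}$. If $o_i<1$, it exceeds $1-o_i$ by $o_i^{2^k}/\sum_{0\le j<2^k}o_i^j\le2^{-k}$. In both cases it is at most $1-w_i^0+2^{-k}$.

Choose $k$ with $2^k\le(n/\Lambda)^{1/3}<2^{k+1}$. Then (6) gives

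$$E\sum_i(w_i^0-w_i)_+\le n2^{-k}+2\sqrt{2^kn\Lambda}\le4n^{2/3}\Lambda^{1/3}.$$

The map $u\mapsto\min(1,e^{-u})$ is 1-Lipschitz, so $\sum_i|w_i^\star-w_i^0|\le\sqrt n\,\rho(\eta)\le\sqrt{8n\Lambda}$.

For the other direction, set $y_i=1$ if $\eta_i>0$ and $y_i=-1$ otherwise. Then

$$|F|=L(y)+2\,\#\{i\in F:S_iy_i=-1\},\qquad P(S_iy_i=-1)=\min(e_i,1-e_i).$$

Since $E\sum_iw_i=E|F|$ and $E\sum_iw_i^\star=2m^\star$, Theorem 2 gives

$$E\sum_i(w_i-w_i^\star)\le\tfrac12\sqrt n\,\rho(\eta)\le\sqrt{2n\Lambda}.$$

Combine these bounds using $|u|=u+2(-u)_+$ and $\sqrt{n\Lambda}\le n^{2/3}\Lambda^{1/3}$. The resulting constant is $\sqrt2+2\sqrt8+8<16$. The bound on $E\,m$ follows from $|F|=2m$.

**Part (d).** Under $Q_1\otimes Q_1$, the law of $Z_{F_1}$ given $(F_1,Z_{A_2})$ is uniform on $\{0,1\}^{F_1}$. Its actual conditional law is supported on $\mathcal B(F_1)$, so the conditional divergence is at least $\log\{2^{|F_1|}/|\mathcal B(F_1)|\}$. By the chain rule, its expectation is at most $D_1+I_1\le2\Lambda$. ∎

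### A.4 Proof of Corollary 1

Given $Z$ and $F$, the $\varepsilon_i$ are independent, centered, and have range at most one. Hence $E(e^{\lambda L(\varepsilon)}\mid Z,F)\le e^{\lambda^2n/8}$. Since $V$ contains the constants, $\rho(\mu)^2\le n/4$. By (1) and Theorem 2,

$$E\,e^{\lambda m(\hat\tau-\tau_F)}\le\exp\{\tfrac12|\lambda|\rho(\mu)\rho(\eta)+\lambda^2n/4\}.$$

Markov's inequality, applied to each tail, gives the result. ∎

### A.5 Proof of Theorem 4

**Part (a).** Fibers factor over blocks, so the blocks are independent runs of Algorithm 1. Let $L_j$ be the imbalance in block $j$, and let $n_j=|G_j|$. Let $a_j$ and $b_j$ be the distances of $\mu$ and $\eta$, restricted to that block, from the restriction of $V$. Then

$$\sum_ja_j^2=\rho(\mu)^2,\qquad\sum_jb_j^2=\rho(\eta)^2,\qquad a_j^2\le Cn_j,\qquad\sum_ja_jb_j=o(\sqrt n).$$

The variables $U_j=L_j(\mu)+L_j(\varepsilon)$ are independent and sum to $m(\hat\tau-\tau_F)$. Theorem 2, (5) and Assumption 3 give

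$$\sum_j|E\,U_j|=o(\sqrt n),\qquad\sum_jE\,U_j^4\le C\sum_j(a_j^4b_j^4+n_j^2)=o(n^2).$$

Put $v_n=\sum_jE\,U_j^2$. The same bounds give $v_n=O(n)$. Theorem 3(a) gives $v_n\ge\sum_jE\,L_j(\varepsilon)^2\ge cE|F|\ge cn$ for large $n$. Lyapunov's theorem yields the normal limit. Chebyshev's inequality yields $\|U\|^2=v_n+o_p(n)$.

Let $\Theta_j=\frac12\sum_{i\in F\cap G_j}\tau_i$. Let $\Pi$ be the orthogonal projection in $\mathbb R^J$ onto the span of $(\Theta_j)$ and $(m_j)$. It depends only on $F$ and has trace at most two. Then

$$\hat v=\sum_j(U_j+\Theta_j-m_j\hat\tau)^2\ge\|U\|^2-\|\Pi U\|^2.$$

It remains to show that $E\|\Pi U\|^2=o(n)$. Given $(Z,F)$, the $L_j(\varepsilon)$ are independent and centered, so

$$E\|\Pi(L_j(\varepsilon))_j\|^2\le C\max_jn_j=o(n).$$

For the other part, condition on the sets $F_r$, the unmatched treatments, and the signs $S_{F\cap G_j}$ up to one overall sign in each block. By Theorem 1, the remaining signs are independent. The conditional mean of $L_j(\mu)$ is $L_j(\mu)\tanh\{L_j(\eta)/2\}$, and its conditional variance is at most $L_j(\mu)^2$. Therefore

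$$E\|\Pi(L_j(\mu))_j\|^2\le\sum_jE\big[L_j(\mu)^2\tanh^2\{L_j(\eta)/2\}\big]+2E\max_jL_j(\mu)^2.$$

By (5) and Cauchy–Schwarz, the $j$th summand is at most

$$Ca_j^2(1+b_j)^2\min\{1,b_j^2(1+b_j)^2\}\le Ca_j^2b_j^2.$$

These sum to $o(n)$. The last term is at most $2\{\sum_jE\,L_j(\mu)^4\}^{1/2}=o(n)$.

If $\tau_i$ is constant, then $\hat v=\sum_j(U_j-m_j\sum_kU_k/m)^2$. The subtracted vector has squared norm at most $(\max_jm_j/m)(\sum_kU_k)^2=o_p(n)$. Thus $\hat v=v_n+o_p(n)$.

**Part (b).** By (5), $L(\mu)=o_p(\sqrt n)$. Condition on $Z$ and the pairs, on the event $m>c_\kappa n$. Then $u_n=\sum_{i\in F}\operatorname{Var}(\varepsilon_i\mid Z)\asymp n$, and $L(\varepsilon)/\sqrt{u_n}$ is asymptotically standard normal by the Berry–Esseen theorem.

Write $\delta_k=c_k+\xi_k$, where the conditional means $c_k$ are bounded and the $\xi_k$ are independent and centered. Expanding the square and applying Chebyshev's inequality gives

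$$\hat u=u_n+\sum_k(c_k-\bar c)^2+O_p(\sqrt n).\tag{7}$$

Together with (1), this proves the coverage claim. ∎

### A.6 Proof of Corollary 2

There are at most $q^d+n/N=O(n/N)$ blocks. Each has a fixed number of functions and contributes $O(\log n)$ to $H$. Hence $H=O(n/\log n)$, and the sampler of Section 3.7 runs in polynomial time.

On each cube, a Taylor polynomial of degree less than $p$ approximates $\mu$ within $Cq^{-s}$. Its coefficients are bounded, so rounding adds at most $C/M\le Cq^{-s}$. The same argument applies to $\eta$. Thus

$$\rho(\mu)\le C\sqrt n\,q^{-s},\qquad\rho(\eta)\le C\sqrt n\,q^{-t},\qquad\Lambda=o(n).$$

Theorem 3(c) gives the sample size. The distance bound holds because each pair lies in one cube. The rate follows from (1), (5), Theorem 3(a), and $E\,L(\varepsilon)^2\le Cn$.

If $s+t>d/2$, Theorem 4(b) applies. If the effect is constant, the $c_k$ differ from it by $o(1)$ uniformly. The middle term of (7) is then $o(n)$, so the coverage tends to $1-\alpha$. ∎

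### A.7 Proof of Theorem 5

Nonnegativity is immediate, and exact balance is preserved by averaging. Condition on the set $A$ of units kept in the definition of $W^1$. Their treatments are independent, with log odds $\eta_i-\log\ell\le-1$. Restricting to $A$ does not increase $H$ or $\rho$, and adding a constant does not change $\rho$. Theorems 2 and 3 therefore apply with the same bounds.

The weights $w_i^\star$ for this subsample equal $1$ on treated units and $e^{\eta_i}/\ell$ on controls. Theorem 3(c) and Jensen's inequality give

$$E\sum_i\big|W_i^1-Z_i-(1-Z_i)e^{\eta_i}\big|\le16\,\ell\,n^{2/3}\Lambda^{1/3}.$$

Adding the corresponding bound for $W^0$ proves the bound on $W-W^\star$.

For treated units, $W_i^1\le1$. Theorem 3(b) with $\gamma=1$ gives

$$E\sum_iZ_i(1-W_i^1)=\ell\,E\,\#\{i\in A\setminus F:Z_i=1\}\le10\,\ell\Lambda.$$

The same holds for $W^0$ on the controls. Direct expansion gives

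$$\begin{aligned}n\mathcal R={}&\sum_iS_i(W_i-W_i^\star)\varepsilon_i+\sum_iS_iW_i^1\mu_{0i}+\sum_iS_iW_i^0\mu_{1i}\\&-\sum_i\{Z_i(1-W_i^1)+(1-Z_i)(1-W_i^0)\}\tau_i.\end{aligned}$$

The weights are bounded functions of $Z$, so the first sum has second moment at most $Cn^{2/3}\Lambda^{1/3}$. The second sum equals $\ell\,E\{L(\mu_0)\mid Z\}$, and (5) bounds its expected absolute value. The third is handled in the same way. The last has expected absolute value at most $C\Lambda$. ∎

### A.8 Proof of Proposition 1

**Part (a).** Taking $y$ to be the indicator of unit $i$ gives

$$P(i\in F,Z_i=1)=P(i\in F,Z_i=0)\le\min(e_i,1-e_i).$$

Sum over $i$.

**Part (b).** Put $\theta=\tanh(a/2)$ and take $\tau\in\{-2b\theta,2b\theta\}$. Let $g(y)=e^{-|y|}/2$ and $g_\tau(y)=g(y+\tau)$. For $\xi=\pm1$, define

$$f_\xi=\frac{g_\tau+g}2+\xi\,\frac{g_\tau-g}{2\theta}.$$

Since $|g_\tau-g|/(g_\tau+g)\le\tanh(|\tau|/2)\le b\theta$, the function $f_\xi$ is a density lying between $1/2$ and $3/2$ times $(g_\tau+g)/2$.

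Given signs $\xi_1,\dots,\xi_n$, let $\eta_i=a\xi_i$, $Y_i(0)\sim f_{\xi_i}$, and $Y_i(1)=Y_i(0)+\tau$. Then $e_i=(1+\theta\xi_i)/2$ and $\mu_i=-\xi_i\tau/(2\theta)=\pm b$. Assumption 3 holds with absolute constants.

Now average over independent fair signs. We have

$$\sum_\xi\frac{1+\theta\xi}4f_\xi=\frac{g_\tau}2,\qquad\sum_\xi\frac{1-\theta\xi}4f_\xi=\frac g2.$$

So the observations are independent, $Z_i$ is a fair coin, and $Y_i\sim g$ independently of $Z_i$. This law is the same for both values of $\tau$. Under it, at least one of the events $\{\check\tau\le0\}$ and $\{\check\tau\ge0\}$ has probability at least $1/2$. The claim follows for the opposite sign of $\tau$ and some choice of the $\xi_i$.

**Part (c).** Place disjoint smooth bumps of width proportional to $n^{-1/d}$ at the grid points. With heights $a=cn^{-t/d}$ and $b=cn^{-s/d}$, every sign pattern has bounded Hölder norm of the required order. Apply (b).

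**Part (d).** Balance the constant and the indicators of the first $K-1$ units. There are at most $2^{K-1}(n+1)$ totals. On those units, use the construction in (b) with $a=1$ and $b=1/2$. On the others, take $\eta_i=0$ and $Y_i(0)=Y_i(1)\sim g$. Then $\eta,\mu_0,\mu_1\in V$, and $\tau_{\rm ATE}=\pm\tanh(1/2)(K-1)/n$. The two mixtures again have the same observable law, and $\tanh(1/2)>0.46$. ∎
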